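# Exploiting $\ell_\infty$-geometry Requires Adaptivity That Is Both Coordinate-wise and Long-term

Claude

*Autonomous unpublished manuscript*

## Abstract

Under $\ell_\infty$-type smoothness and coordinate-wise noise, Adam reduces the $\ell_1$ norm of the gradient at rate $\widetilde O(T^{-1/4})$, with only logarithmic dependence on the dimension $d$. This guarantee uses $d$ second-moment estimates, each averaged over a horizon that grows with $T$. We prove that statistics which are both high-dimensional and long-lived are necessary, whatever the update rule.

We allow an optimizer a short-term state of unlimited size with horizon $k$, unlimited linear momentum, and any $S$-bit summary of its whole history. If $d\ge C(S+1)T^{14}$, every such optimizer has worst-case error $\Omega(\min\{\sqrt{\Delta H},\,\sigma/(\sqrt k\ln T)\})$, where $\Delta$ is the initial gap, $H$ the smoothness and $\sigma$ the total noise. Sign descent with batch size $k$ matches this up to the logarithm. The bound covers blockwise Adam with momentum, every rule based on a window of gradients, and every rule based on finite-precision moving averages with fixed decay rates.

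## 1 Introduction

Adam (Kingma and Ba, 2015) is the standard optimizer for language models. Xie, Mohamadi and Li (2024) trace its advantage over SGD to $\ell_\infty$-geometry. Suppose the Hessian is dominated by a diagonal matrix of trace $H$, the noise levels of the coordinates sum to $\sigma$, and the initial gap is $\Delta$. Their Theorem 3.11 shows that Adam with $\beta_1=0$ and $1-\beta_2=\widetilde\Theta(1/T)$ satisfies

$$\min_t \mathbb E\|\nabla L(x_t)\|_1=\widetilde O\left(\sqrt{\frac{\Delta H}{T}}+\Big(\frac{\Delta H\sigma^2}{T}\Big)^{1/4}+\frac{\sigma}{T^{1/4}}\right).\tag{1}$$

In Euclidean geometry, SGD has a dimension-free rate without remembering anything. In (1), Adam maintains one statistic per coordinate and averages it over a large part of the run.

Much of optimizer design tries to avoid one of these two costs. Adafactor (Shazeer and Stern, 2018), Adam-mini (Zhang et al., 2024) and blockwise Adam keep far fewer than $d$ second moments. Lion (Chen et al., 2023) and Muon (Jordan et al., 2024) keep full-size buffers, but are normally run with a fixed decay rate. ADOPT (Taniguchi et al., 2024) alters Adam so that it converges for every fixed $\beta_2$. A counterexample to one update formula leaves open that another formula works. We therefore ask:

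> *Can any optimizer exploit $\ell_\infty$-geometry without adaptivity that is both coordinate-wise and long-term?*

The answer is no, and we determine the best achievable error up to one logarithm. Our contributions are as follows.

1. We define $(k,S)$-limited optimizers (Definition 2.2). Neither their memory nor their computation is bounded. The only restriction is that gradients far apart in time interact nonlinearly through at most $S$ bits.
2. We prove that in high dimension their minimax error is $\widetilde\Theta(\min\{\sqrt{\Delta H},\sigma/\sqrt k\})$ once $T\ge k^2\Delta H/\sigma^2$ (Theorem 3.2 and Corollary 3.3). Accuracy $\epsilon$ then takes either $(d/(S+1))^{\Omega(1)}$ or $\exp(\Omega(\sigma/(\epsilon\sqrt k)))$ steps.
3. We locate the obstruction in the unknown noise levels of the coordinates. If they are given, a stateless method has a polynomial dimension-free rate (Proposition 3.5).
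4. We extend the lower bound to the geometry of blockwise Adam, where the number of blocks replaces $d$ (Corollary 3.6).

## 2 Preliminaries

**Notations.** For a symmetric matrix $M$, let $|M|=(M^2)^{1/2}$. The point mass at $a$ is $\delta_a$. For a law $P$ on $\mathbb R$, let $\mathrm{rms}(P)=(\mathbb E_{\xi\sim P}\xi^2)^{1/2}$. An optimizer starts at $x_0=0$, observes $g_t=\nabla L_t(x_{t-1})$, and chooses $x_t$ as a function of $g_1,\dots,g_t$ and a random seed. It may know $d,T,\Delta,H$ and $\sigma$.

**Definition 2.1.** The class $\mathcal F_d(\Delta,H,\sigma)$ consists of independent stochastic losses $L_t$ on $\mathbb R^d$, with a common twice differentiable mean $L$ and unbiased gradients, such that:

- $L(0)-\inf L\le\Delta$;
- some diagonal matrix $A$ with $\operatorname{Tr}A\le H$ satisfies $A\succeq|\nabla^2L(x)|$ for all $x$;
- there are $\sigma_1,\dots,\sigma_d\ge0$ with $\sum_i\sigma_i\le\sigma$ and $\mathbb E(\nabla_iL_t(x)-\nabla_iL(x))^2\le\sigma_i^2$ for all $i,t,x$.

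The *error* of a $T$-step optimizer is the supremum of $\mathbb E\min_{0\le t\le T}\|\nabla L(x_t)\|_1$ over this class.

These are the assumptions behind (1). They imply

$$L(x+u)\le L(x)+\langle\nabla L(x),u\rangle+\tfrac H2\|u\|_\infty^2.\tag{2}$$

In particular $\|\nabla L(0)\|_1\le\sqrt{2\Delta H}$, so error $\sqrt{2\Delta H}$ is trivial.

**Definition 2.2.** A deterministic optimizer is *$(k,S)$-limited* if there are maps $Z_r$, $s_t$ and $U_{t,r}$ such that the following hold on every gradient sequence with entries in $[-\sigma,\sigma]$.

- *Short-term state.* The state $z_r=Z_r(z_{r-1},g_r)$ starts from a fixed $z_0$ and takes values in an arbitrary set. Whenever $g_{r-k+1}=\dots=g_r=0$, its value depends only on $r$.
- *Long-term summary.* The summary $s_t=s_t(g_1,\dots,g_t)$ lies in $\{0,1\}^S$.
- *Iterates.* For every $t$,
$$\Big\|x_t-\sum_{r=1}^tU_{t,r}(s_t,z_r)\Big\|_\infty\le\sqrt{\Delta/H}.\tag{3}$$

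A randomized optimizer is $(k,S)$-limited if it is so for each value of its seed.

The maps need not be continuous, bounded, coordinate-wise or efficiently computable. The definition contains the following families.

**Small preconditioners with momentum.** Let $w_t$ be any $M$-bit function of the history, and let

$$m_t=\beta_tm_{t-1}+\phi_t(w_t,g_t),\qquad x_t=(1-\lambda_t)x_{t-1}-D_t(w_t)\,m_t,$$

with arbitrary maps $\phi_t$, matrices $D_t(w_t)$ and schedules $\beta_t,\lambda_t$. Unrolling gives (3) with $z_r=g_r$ and $s_t=(w_1,\dots,w_t)$. So this optimizer is $(1,TM)$-limited. The family includes AdaSGD, blockwise Adam, Adam-mini and Adafactor with any $\beta_1,\beta_2$, when their second moments and scaling factors occupy $M$ bits. The momentum buffer is not counted.

**Windows.** If each step is an arbitrary function of the time and the last $k$ gradients, the optimizer is $(k,0)$-limited. Examples are signs, medians, clipped means and whitened means of $k$ gradients.

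**Moving averages.** Consider any number of buffers, each multiplied by a factor in $[0,\beta]$ when the gradient is zero. Let the step be any function of the time, the gradient and the buffers. Suppose numbers are rounded toward zero, in a format whose largest and smallest positive values have ratio $\kappa$. Then $k=\lfloor\ln\kappa/(1-\beta)\rfloor+1$ zero gradients empty the buffers, so the optimizer is $(k,0)$-limited. This includes Adam, Lion, Muon and ADOPT with decay rates at most $\beta$.

The tolerance in (3) also admits exact arithmetic when the step is a Lipschitz function of moving averages of bounded features of the gradient. Truncating the averages to $k$ terms changes each step by $O(\beta^k)$, so $k$ need only exceed $1/(1-\beta)$ by a logarithmic factor.

## 3 Main Results: Limits of Short-term and Low-dimensional Adaptivity

We begin with the simplest limited optimizer. We then show that no other limited optimizer improves on it by more than a logarithm.

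### 3.1 Warmup: sign descent with a window

SignSGD with batch size $b$ stays at a point for $b$ steps and then moves by $-\eta$ times the sign of the average gradient. It is $(b,0)$-limited. The following bound is essentially due to Bernstein et al. (2018), and is proved in Appendix A.

**Proposition 3.1.** For $1\le b\le T$ and a suitable $\eta$, this optimizer has error at most $2\sigma/\sqrt b+2\sqrt{\Delta Hb/T}$.

The first term comes from the bias of the sign function and does not decrease with $T$. One might hope to remove it with a better nonlinearity, with momentum, or with layer-wise learning rates.

### 3.2 Main result: all limited optimizers

**Theorem 3.2 (Main).** There are absolute constants $c,C>0$ with the following property. Let $\Delta,H,\sigma>0$, and let $T\ge2$, $k\ge1$, $S\ge0$ and $d\ge C(S+1)T^{14}$ be integers. For every $(k,S)$-limited optimizer there is a problem in $\mathcal F_d(\Delta,H,\sigma)$ on which, with probability at least $2/3$,

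$$\min_{0\le t\le T}\|\nabla L(x_t)\|_1\ \ge\ c\,\min\Big\{\sqrt{\Delta H},\ \frac{\sigma}{\sqrt k\,\ln T}\Big\}.$$

The hard problem has bounded additive noise that is i.i.d. over time and independent of $x$. On the stated event, the true gradient is the same vector at every iterate. Combining the theorem with Proposition 3.1 for $b=k$ gives the minimax error.

**Corollary 3.3.** Suppose $T\ge\max\{2,k,k^2\Delta H/\sigma^2\}$ and $d\ge C(S+1)T^{14}$. The infimum $\mathcal E$ of the error over all $(k,S)$-limited optimizers satisfies

$$\frac{2c}{3}\min\Big\{\sqrt{\Delta H},\frac{\sigma}{\sqrt k\ln T}\Big\}\ \le\ \mathcal E\ \le\ 4\min\Big\{\sqrt{\Delta H},\frac\sigma{\sqrt k}\Big\}.$$

Solving for $T$ instead gives the iteration complexity.

**Corollary 3.4.** If a $(k,S)$-limited optimizer has error at most $\epsilon<\frac{2c}3\sqrt{\Delta H}$ after $T\ge2$ steps, then

$$T\ \ge\ \min\left\{\Big(\frac{d}{C(S+1)}\Big)^{1/14},\ \exp\Big(\frac{2c\,\sigma}{3\epsilon\sqrt k}\Big)\right\}.$$

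Both alternatives are needed. By Proposition 3.1, batch size $b=\lceil16\sigma^2/\epsilon^2\rceil$ gives error at most $\epsilon$ in $T=b\lceil16\Delta H/\epsilon^2\rceil$ steps. That optimizer is $(b,0)$-limited. It is also $(1,\lceil d\log_2(2T+1)\rceil)$-limited, because its iterate fits in the summary.

Thus, for fixed $\Delta,H,\sigma$, a $\mathrm{poly}(1/\epsilon)$ complexity requires $k=\widetilde\Omega(\sigma^2/\epsilon^2)$ or $S+1\ge d/\mathrm{poly}(1/\epsilon)$. Either $k=O(\sigma^2/\epsilon^2)$ or $S=O(d\log(1/\epsilon))$ suffices.

**Dependence on the decay rate.** For the moving-average family, a dimension-free rate $\widetilde O(T^{-1/4})$ forces $k=\widetilde\Omega(\sqrt T)$. This means $1-\beta=\widetilde O(T^{-1/2}\ln\kappa)$, whichever function of the buffers is used as the step. Up to logarithms, this is the momentum schedule known to suffice for normalized methods (Cutkosky and Mehta, 2020; Xie, Wang, Wu and Li, 2025).

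**What has to be learned.** The lower bound disappears if the noise levels are supplied.

**Proposition 3.5.** Suppose the bounds $\sigma_i>0$ are known, and let $K\ge2$. Consider the $(1,0)$-limited rule

$$x_{t,i}=x_{t-1,i}-\eta\operatorname{clip}_{[-1,1]}\big(g_{t,i}/(K\sigma_i)\big).$$

For a suitable $\eta$, it satisfies $\mathbb E\min_t\|\nabla L(x_t)\|_1\le2\sigma/K+2K^2\sqrt{2\Delta H/T}$.

Taking $K\asymp T^{1/6}$ gives a polynomial dimension-free rate. What a limited optimizer lacks is therefore the vector of noise scales. This is what Adam's second moment estimates when noise dominates.

### 3.3 The blockwise geometry

Let $\Phi$ partition the coordinates into $B$ blocks of size $m$. Xie, Mohamadi and Li (2024) bound $\|\nabla L\|_{\Phi,*}=\sum_b\sqrt m\,\|\nabla_{(b)}L\|_2$ for blockwise Adam. In that setting, $A$ is constant on blocks, and the noise satisfies $\mathbb E\|\nabla_{(b)}L_t-\nabla_{(b)}L\|_2^2\le m\sigma_b^2$ with $\sum_bm\sigma_b\le\sigma$.

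**Corollary 3.6.** Theorem 3.2 holds for this class and the norm $\|\cdot\|_{\Phi,*}$ whenever $B\ge C(S+1)T^{14}$.

*Proof.* Choose one coordinate $i_b$ in each block and set $y_b=x_{i_b}/\sqrt m$. Lift a problem $L^0_t$ in $\mathcal F_B(\Delta,H,\sigma)$ by $L_t(x)=L_t^0(y)$. Then $\|\nabla L\|_{\Phi,*}=\|\nabla L^0\|_1$. The block values $A^0_{bb}/m$ and noise levels $\sigma^0_b/m$ satisfy the blockwise assumptions. A $(k,S)$-limited optimizer in $x$ induces one in $y$, to which Theorem 3.2 applies. ∎

So the long-term information needed in this geometry is linear in $B$, the number of statistics that blockwise Adam keeps.

### 3.4 Proof sketch of Theorem 3.2

**Step 1: hide the mean from $n$ samples.** Each coordinate receives its own hidden noise law $P$, with mean $\mu$. We need $n$ samples to give almost no advantage in predicting $\mu$, while the average noise level stays $O(n)$.

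**Lemma 3.7.** Let $n\ge1$ and $0<\gamma\le\frac12$. Let $J$ be the least integer with $2^{1-2^J}\le\gamma$, and put $\Lambda=(4n^2)^{J+1}$ and $W=\Lambda/\gamma$. There are a symmetric set $\mathcal A\subset[-2\Lambda/\gamma^2,2\Lambda/\gamma^2]\setminus\{0\}$ of size $2J+4$, and a finitely supported prior $\pi$ on laws on $\mathcal A$, such that for $P\sim\pi$ with mean $\mu$:

- **(a)** $\mu$ is symmetric, $|\mu|\le W$, $\mathbb E|\mu|\le4$, and $\Pr(|\mu|<1)\le1/100$;
- **(b)** $\mathbb E\,\mathrm{rms}(P)\le16n$;
- **(c)** $\mathbb E\big|\mathbb E[\mu\mid\xi_1,\dots,\xi_n]\big|\le\gamma^2$, where the $\xi_j$ are i.i.d. from $P$;
- **(d)** $P$ is uniform on $\mathcal A$ with probability at least $\gamma^2/(10\Lambda)$.

The point is that (b) does not depend on $\gamma$. An outlier of probability $q$ can give any law a mean of either sign. The modified law nearly cancels the original's contribution to (c). By Markov's polynomial inequality, the remainder is a signed mixture of i.i.d. laws with total weight $O(n^2q)$, so the cancellation can be repeated at a larger scale.

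**Step 2: show that adding steps does not help.** Draw $h=(P_1,\dots,P_d)$ i.i.d. from $\pi$, and let $\mu\in\mathbb R^d$ be the vector of means. A *burst* is an array $y=(y_1,\dots,y_d)$ in which $y_i$ consists of $n$ draws from $\frac12(\delta_0+P_i)$, all independent given $h$. By (d), each element of $\Omega=(\mathcal A\cup\{0\})^n$ has marginal probability at least $\lambda$, where we set

$$\lambda=\frac{\gamma^2}{10\Lambda}(2|\mathcal A|)^{-n},\qquad\alpha=\frac{2^{-n}}{2+\ln(1/\lambda)}.$$

**Proposition 3.8.** Let $y^1,\dots,y^T$ be bursts that are independent given $h$. Let $V_1,\dots,V_T:\Omega^d\to\mathbb R^d$ be arbitrary, and let $X=\sum_bV_b(y^b)$. For every $u\ge1$, with probability at least $1-7Te^{-u}$,

$$|\langle\mu,X\rangle|\le\Gamma\|X\|_2,\qquad\Gamma=24\,T\sqrt{\frac{d\Lambda\gamma}{\alpha}}+\frac{78\,WT^{3/2}\sqrt u}{\alpha}.$$

Each term is nearly orthogonal to $\mu$ by (c). The difficulty is that huge terms might cancel and leave a small remainder aligned with $\mu$. Hypercontractivity shows that a term can be cancelled only if it is close to a short list of vectors fixed in advance. Sums of those vectors are nearly orthogonal to $\mu$ as well.

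**Step 3: build the problem.** The stochastic gradient is zero except at a $\Theta(1/k)$ fraction of times. These times form groups of size at most $n=O(\log T)$, and the short-term state resets between groups. The resulting noise level is $O(n\sqrt k)$.

A union bound over the $2^S$ summaries confines all iterates to a thin neighborhood of $\mu^\perp$, whose width is proportional to the distance from the origin. We add a randomly shifted radial staircase to the linear loss $\langle\mu,x\rangle/d$. The sum is bounded below on this neighborhood, and the optimizer is unlikely ever to land where the staircase rises. Appendices B–D give the details.

## 4 Related Works

**Lower bounds in $\ell_\infty$-geometry.** The closest result is by Jiang, Maladkar and Mokhtari (2024). Under coordinate-wise assumptions, they show that constant-step SGD can need $d$ times as many iterations as AdaGrad. Xie, Wang, Wu and Li (2025) prove a dimension-free rate for normalized steepest descent with momentum, and a dimension-dependent lower bound for sign descent with momentum under a weaker noise assumption. These lower bounds concern specific algorithms.

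**Short and long horizons.** Reddi, Kale and Kumar (2018) show that Adam with fixed decay rates can fail to converge, and propose long-term memory as the remedy. Karimireddy et al. (2019) give counterexamples for SignSGD. The examples of both papers include rare gradients of the opposite sign, which is also the first step of our construction. They defeat particular update rules, whereas Theorem 3.2 covers all rules of a given horizon. In the other direction, Kim (2026) gives instances on which a long second-moment memory slows Adam down.

**Memory-constrained optimization.** Woodworth and Srebro (2019), Marsden et al. (2022) and Menart, Nikolov and Shamir (2026) study trade-offs between total memory and exact queries in convex optimization. Our restriction is different: it limits how the history enters the iterate, and places no bound on total memory.

**Techniques.** Building priors through duality with polynomial approximation follows Lepski, Nemirovski and Spokoiny (1999) and Wu and Yang (2019). The use of hypercontractivity in Lemma C.3 is inspired by lower bounds for locality-sensitive hashing (Motwani, Naor and Panigrahy, 2007). Rarely informative oracles are used by Arjevani et al. (2023). Hiding an ascent at a random location appears in Chewi, Bubeck and Salim (2023).

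## 5 Conclusion

In high dimension, short-term statistics of any size, linear momentum and a small long-term summary together improve on minibatch sign descent by at most a logarithm. A guarantee like (1) requires high-dimensional statistics that are accumulated over a growing horizon and used nonlinearly. This is a converse to the analysis of Xie, Mohamadi and Li (2024).

The result is worst-case and its constants are large. We do not determine the optimal power of $T$ in the dimension requirement, or the optimal logarithmic factor. The hard noise is sparse and skewed. Some such feature is unavoidable, since SignSGD needs no averaging under symmetric unimodal noise (Bernstein et al., 2019).

## References

- Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. *Math. Program.*, 2023.
- J. Bernstein, Y.-X. Wang, K. Azizzadenesheli, A. Anandkumar. signSGD: Compressed optimisation for non-convex problems. *ICML*, 2018.
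- J. Bernstein, J. Zhao, K. Azizzadenesheli, A. Anandkumar. signSGD with majority vote is communication efficient and fault tolerant. *ICLR*, 2019.
- X. Chen et al. Symbolic discovery of optimization algorithms. *NeurIPS*, 2023.
- S. Chewi, S. Bubeck, A. Salim. On the complexity of finding stationary points of smooth functions in one dimension. *ALT*, 2023.
- A. Cutkosky, H. Mehta. Momentum improves normalized SGD. *ICML*, 2020.
- R. Jiang, D. Maladkar, A. Mokhtari. Convergence analysis of adaptive gradient methods under refined smoothness and noise assumptions. arXiv:2406.04592, 2024.
- K. Jordan et al. Muon: An optimizer for hidden layers in neural networks. Blog post, 2024.
- S. P. Karimireddy, Q. Rebjock, S. Stich, M. Jaggi. Error feedback fixes SignSGD and other gradient compression schemes. *ICML*, 2019.
- J. Kim. Second-moment memory in coordinatewise Adam. arXiv:2608.15824, 2026.
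- D. Kingma, J. Ba. Adam: A method for stochastic optimization. *ICLR*, 2015.
- O. Lepski, A. Nemirovski, V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Relat. Fields*, 1999.
- A. Marsden, V. Sharan, A. Sidford, G. Valiant. Efficient convex optimization requires superlinear memory. *COLT*, 2022.
- M. Menart, A. Nikolov, O. Shamir. Stronger memory-query tradeoffs for convex optimization: The limitations of subquadratic memory. arXiv:2607.24827, 2026.
- R. Motwani, A. Naor, R. Panigrahy. Lower bounds on locality sensitive hashing. *SIAM J. Discrete Math.*, 2007.
- R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
- S. Reddi, S. Kale, S. Kumar. On the convergence of Adam and beyond. *ICLR*, 2018.
- N. Shazeer, M. Stern. Adafactor: Adaptive learning rates with sublinear memory cost. *ICML*, 2018.
- S. Taniguchi et al. ADOPT: Modified Adam can converge with any $\beta_2$ with the optimal rate. *NeurIPS*, 2024.
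- B. Woodworth, N. Srebro. Open problem: The oracle complexity of convex optimization with limited memory. *COLT*, 2019.
- Y. Wu, P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.*, 2019.
- S. Xie, M. A. Mohamadi, Z. Li. Adam exploits $\ell_\infty$-geometry of loss landscape via coordinate-wise adaptivity. arXiv:2410.08198, 2024.
- S. Xie, T. Wang, B. Wu, Z. Li. A tale of two geometries: Adaptive optimizers and non-Euclidean descent. arXiv:2511.20584, 2025.
- Y. Zhang et al. Adam-mini: Use fewer learning rates to gain more. arXiv:2406.16793, 2024.

## A Proofs of the Upper Bounds

*Proof of Proposition 3.1.* Let $G=\nabla L(x)$ and let $\bar g$ be the batch average at $x$. Then $\langle G,\operatorname{sign}\bar g\rangle\ge\|G\|_1-2\|\bar g-G\|_1$ and $\mathbb E\|\bar g-G\|_1\le\sigma/\sqrt b$. Sum (2) over the $N=\lfloor T/b\rfloor\ge T/(2b)$ moves. The average of $\mathbb E\|G\|_1$ over these moves is at most

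$$\frac{\Delta}{\eta N}+\frac{\eta H}2+\frac{2\sigma}{\sqrt b}.$$

Take $\eta=\sqrt{2\Delta/(HN)}$. ∎

*Proof of Proposition 3.5.* Fix a coordinate and write $g=G+\xi$, with $G\ge0$ by symmetry. Put $\tau=K\sigma_i$, $a=\sigma_i/K$ and $G'=\min\{G,\tau/2\}$. Clipping is monotone and $(\xi-\tau/2)_+\le\xi^2/(2\tau)$, so

$$\mathbb E\operatorname{clip}_{[-\tau,\tau]}(g)\ge G'-\mathbb E(\xi-\tau/2)_+\ge G'-a/2.$$

This is at least $a/2$ if $G\ge a$, and at least $-a/2$ otherwise. In both cases

$$G\,\mathbb E\operatorname{clip}_{[-1,1]}(g/\tau)\ge\frac{G-2a}{2K^2}.$$

Sum over coordinates and apply (2). The average of $\mathbb E\|\nabla L(x_t)\|_1$ over $t<T$ is at most $2\sigma/K+2K^2(\Delta/(\eta T)+\eta H/2)$. Optimize $\eta$. ∎

## B Proof of Lemma 3.7

**An interpolation formula.** Markov's inequality states that $\sup_{[0,1]}|F'|\le2n^2\sup_{[0,1]}|F|$ for polynomials $F$ of degree at most $n$. Hence, for $q\in[0,1]$, the functional $F\mapsto F(0)-F(q)$ has norm at most $2n^2q$. This space is finite-dimensional, so its dual unit ball is the convex hull of the signed point evaluations. There are therefore finitely many $\tau_l\in[0,1]$ and $b_l\in\mathbb R$ such that, for all such $F$,

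$$F(0)-F(q)=\sum_lb_lF(\tau_l),\qquad\sum_l|b_l|\le2n^2q.\tag{4}$$

**Scales.** Put $m_j=2^{1-2^j}$ for $0\le j<J$, $m_J=\gamma$ and $m_{J+1}=\gamma^2/2$. Then $m_0=1$ and $m_j^2/2\le m_{j+1}\le m_j$. Both $\sum_{j\le J}m_j$ and $\sum_{j\le J}\sqrt{m_j}$ are at most $3$. Define

$$q_j=\frac{m_{j+1}}{2n^2m_j}\in\Big[\frac{m_j}{4n^2},\frac12\Big],\qquad a_j=\frac{(4n^2)^j}{m_j}.$$

Then $a_0=1$ and $q_ja_{j+1}=2a_j$. Let $\mathcal A=\{\pm a_0,\dots,\pm a_{J+1}\}$, and note that $a_{J+1}=2\Lambda/\gamma^2\ge128$.

**Cancellation.** We build a finite list of laws $P$ with positive weights $w_P$ and means $\mu_P$. Before stage $j$ we maintain

$$\sum_Pw_P\,\mu_P\,P^{\otimes n}=\sum_Qc_Q\,Q^{\otimes n},\qquad\sum_Q|c_Q|\le m_j,\tag{5}$$

where $Q$ ranges over finitely many laws on $\{\pm a_0,\dots,\pm a_j\}$. Initially the list contains only $\delta_1$, with weight $1$.

At stage $j=0,\dots,J$, take each $Q$ with $c_Q\ne0$. Put $e=-\operatorname{sign}(c_Q)\,a_{j+1}$ and add

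$$P=(1-q_j)Q+q_j\delta_e,\qquad w_P=|c_Q|/|\mu_P|.$$

The mean of $Q$ has magnitude at most $a_j$, and $q_j|e|=2a_j$. So $\mu_P$ has the sign of $e$, and $a_j\le|\mu_P|\le3a_j$. In particular $w_P\mu_P=-c_Q$.

The term $c_QQ^{\otimes n}$ in (5) thus becomes $c_Q(Q^{\otimes n}-P^{\otimes n})$. Each entry of $\tau\mapsto((1-\tau)Q+\tau\delta_e)^{\otimes n}$ is a polynomial of degree at most $n$. Applying (4) with $q=q_j$ restores (5), with total coefficient at most $2n^2q_jm_j=m_{j+1}$.

A law added at stage $j$ has $\mathrm{rms}(P)^2\le a_j^2+q_ja_{j+1}^2\le5a_j^2/q_j$. The laws of that stage therefore satisfy

$$\sum w_P\le\sum w_P|\mu_P|\le m_j,\qquad\sum w_P\,\mathrm{rms}(P)\le m_j\sqrt{5/q_j}\le\sqrt{20}\,n\sqrt{m_j}.$$

**The prior.** After stage $J$, add the uniform law on $\mathcal A$ with weight $1/a_{J+1}$. Its mean is zero, so (5) is unchanged. The total weight now lies in $[1,5]$. Split each weight equally between the law and its reflection about zero, and normalize to obtain $\pi$.

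Every law other than the uniform one has $1\le|\mu_P|\le3a_J\le W$. Before normalization,

$$\sum w_P|\mu_P|\le4,\qquad\sum w_P\,\mathrm{rms}(P)\le2+3\sqrt{20}\,n\le16n.$$

This gives (a), (b) and (d).

The left side of (c) is the $\ell_1$ norm of the signed measure $\mathbb E[\mu P^{\otimes n}]$. By (5) this norm is at most $m_{J+1}\le\gamma^2$, since neither symmetrization nor normalization increases it. ∎

## C Proof of Proposition 3.8

In this section $\|\cdot\|$ is the Euclidean norm. The marginal law of a burst is a product measure $\nu=\nu_1^{\otimes d}$ on $\Omega^d$.

**Lemma C.1.** For every $v:\Omega^d\to\mathbb R^d$ and $u\ge1$, with probability at least $1-3e^{-u}$,

$$|\langle\mu,v(y)\rangle|\le\big(3W\sqrt u+2\sqrt{d\Lambda\gamma}\big)\|v(y)\|.$$

*Proof.* Let $\hat\mu_i=\mathbb E[\mu_i\mid y_i]$. Given $y$, the $\mu_i$ are independent, lie in $[-W,W]$, and have means $\hat\mu_i$. By Hoeffding's inequality, $|\langle\mu-\hat\mu,v(y)\rangle|\le W\sqrt{2u}\,\|v(y)\|$ except with probability $2e^{-u}$.

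The variable $y_i$ arises from $n$ draws of $P_i$ by independent erasures. So Lemma 3.7(c) and Jensen's inequality give $\mathbb E|\hat\mu_i|\le\gamma^2$. The independent variables $\hat\mu_i^2/W^2\in[0,1]$ thus have means at most $\gamma^2/W$. Since $e^x\le1+2x$ on $[0,1]$, the exponential Markov inequality gives

$$\|\hat\mu\|^2\le2dW\gamma^2+W^2u$$

except with probability $e^{-u}$. Now use $W\gamma^2=\Lambda\gamma$ and Cauchy–Schwarz. ∎

We use the General Hypercontractivity Theorem (O'Donnell, 2014, Chapter 10). Consider a finite product probability space in which every atom of every factor has probability at least $\lambda$. Let $N_\theta$ apply $f\mapsto\theta f+(1-\theta)\mathbb Ef$ in each factor. If $q>2$, $1/q+1/q'=1$ and $0\le\theta\le(q-1)^{-1/2}\lambda^{1/2-1/q}$, then $\|N_\theta f\|_{L^2}\le\|f\|_{L^{q'}}$.

**Lemma C.2.** Every $f:\Omega^d\to[0,\infty)$ satisfies

$$\mathbb E_h\big(\mathbb E[f(y)\mid h]\big)^2\le(\mathbb E_\nu f)^{2\alpha}(\mathbb E_\nu f^2)^{1-\alpha}.$$

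*Proof.* Put $\theta^2=1-2^{-n}$. First let $f$ be any real function of one coordinate $y_i$. The event $y_i\neq0$ has probability $\theta^2$ and is independent of $P_i$. Therefore

$$\operatorname{Var}\mathbb E[f\mid P_i]=\theta^4\operatorname{Var}\mathbb E[f\mid P_i,\,y_i\ne0]\le\theta^4\operatorname{Var}(f\mid y_i\ne0)\le\theta^2\operatorname{Var}f.$$

Define a self-adjoint operator $M$ on $L^2(\nu_1)$ by $\langle f,Mf\rangle=\mathbb E(\mathbb E[f\mid P_i])^2$. The last display says that $0\preceq M\preceq N_{\theta^2}$. Tensor powers preserve this order, and the pairs $(P_i,y_i)$ are independent. So for $f$ on $\Omega^d$,

$$\mathbb E_h(\mathbb E[f\mid h])^2=\langle f,M^{\otimes d}f\rangle\le\|N_\theta f\|_{L^2}^2.$$

Take $q=2/(1-\alpha)$. The hypercontractivity condition holds because

$$\frac{1-\alpha}{1+\alpha}\lambda^\alpha\ge1-\alpha\big(2+\ln(1/\lambda)\big)=\theta^2.$$

Finally $1/q'=\alpha+(1-\alpha)/2$, so $\|f\|_{L^{q'}}\le\|f\|_{L^1}^\alpha\|f\|_{L^2}^{1-\alpha}$. ∎

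**Lemma C.3.** Let $V:\Omega^d\to\mathbb R^d$, $u\ge1$ and $\delta=\sqrt\alpha/12$. There is a nonempty deterministic set $\mathcal C\subset\mathbb R^d$ with $|\mathcal C|\le e^{4u/\alpha}$ such that $D(y)=\operatorname{dist}(V(y),\mathcal C)$ satisfies

$$\mathbb E_h\sup_{z\in\mathbb R^d}\Pr\big(\|V(y)-z\|<\delta D(y)\ \big|\ h\big)\le2e^{-u}.$$

*Proof.* **The list.** Let $K=4u/\alpha$. Let $\mathcal C$ consist of the images under $V$ of $\lfloor e^K\rfloor$ independent samples from $\nu$, and let $y,y'$ be two further independent samples. By exchangeability, $V(y')$ is strictly closer to $V(y)$ than every member of $\mathcal C$ with probability at most $1/(\lfloor e^K\rfloor+1)$. So we can fix $\mathcal C$ with

$$\Pr_{\nu\otimes\nu}\big(\|V(y)-V(y')\|<D(y)\big)\le e^{-K}.\tag{6}$$

**A kernel.** For $j\in\mathbb Z$, let $I_j(y)$ be the indicator of $2^j\le D(y)<2^{j+2}$. For $w\in\mathbb R^d$, set

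$$f_{j,w}(y)=\kappa_jI_j(y)\exp\big(-2K4^{-j}\|V(y)-w\|^2\big),$$

where $\kappa_j>0$ is defined by $\kappa_j^2\int\exp(-4K4^{-j}\|w\|^2)\,dw=1$. Completing the square gives

$$\mathcal K(y,y'):=\sum_j\int f_{j,w}(y)f_{j,w}(y')\,dw=\sum_jI_j(y)I_j(y')\,e^{-K4^{-j}\|V(y)-V(y')\|^2}.$$

At most two terms are nonzero, so $\mathcal K\le2$. If $\|V(y)-V(y')\|\ge D(y)$, each term is at most $e^{-K}$. Thus (6) gives $\mathbb E_{\nu\otimes\nu}\mathcal K\le4e^{-K}$.

Now let $y,y'$ be independent given a common $h$. Apply Lemma C.2 to each $f_{j,w}$, and then Hölder's inequality in $(j,w)$. This yields

$$\mathbb E\,\mathcal K(y,y')\le(\mathbb E_{\nu\otimes\nu}\mathcal K)^\alpha\big(\mathbb E_\nu\mathcal K(y,y)\big)^{1-\alpha}\le4e^{-\alpha K}=4e^{-4u}.\tag{7}$$

**Conclusion.** Let $E_z=\{y:\|V(y)-z\|<\delta D(y)\}$. Every $y\in E_z$ has $D(y)>0$ and $|D(y)-\operatorname{dist}(z,\mathcal C)|<\delta D(y)$. Since $\delta\le1/3$, the values of $D$ at two points $y,y'\in E_z$ differ by a factor less than $2$.

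So $I_j(y)=I_j(y')=1$ for some $j$, and for this $j$ we have $\|V(y)-V(y')\|<8\delta2^j$. Hence $\mathcal K\ge e^{-64\delta^2K}\ge e^{-2u}$ on $E_z\times E_z$. For every $h$ and $z$,

$$\Pr(E_z\mid h)^2\le e^{2u}\,\mathbb E[\mathcal K(y,y')\mid h].$$

Take the supremum over $z$, average over $h$, and use (7) and Jensen's inequality. ∎

*Proof of Proposition 3.8.* Let $\mathcal C_b$ be the list that Lemma C.3 provides for $V_b$. Write $V_b(y)=c_b(y)+v_b(y)$, where $c_b(y)$ is a nearest point of $\mathcal C_b$, with ties broken in a fixed way. We use three events.

1. For all $b$, $\|v_b(y^b)\|\le\|X\|/\delta$. Indeed, given $h$, the vector $z=-\sum_{b'\ne b}V_{b'}(y^{b'})$ is independent of $y^b$, and $X=V_b(y^b)-z$. By Lemma C.3, this event fails with probability at most $2Te^{-u}$.

2. The bound of Lemma C.1 holds for every $v_b(y^b)$. This fails with probability at most $3Te^{-u}$.

3. For all $c\in\mathcal C_1+\dots+\mathcal C_T$, $|\langle\mu,c\rangle|\le W\sqrt{10uT/\alpha}\,\|c\|$. This set is deterministic and has at most $e^{4uT/\alpha}$ elements, and the $\mu_i$ are independent and centered. By Hoeffding's inequality, the event fails with probability at most $2e^{-u}$.

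On these events, $\sum_b\|v_b(y^b)\|\le12T\|X\|/\sqrt\alpha$. Hence $c=\sum_bc_b(y^b)$ has norm at most $13T\|X\|/\sqrt\alpha$. Therefore

$$|\langle\mu,X\rangle|\le\left(\frac{42\,WT^{3/2}\sqrt u}{\alpha}+\frac{12T}{\sqrt\alpha}\big(3W\sqrt u+2\sqrt{d\Lambda\gamma}\big)\right)\|X\|\le\Gamma\|X\|.\qquad∎$$

## D Proof of Theorem 3.2

It suffices to treat $T\ge T_0$ and $d\ge(S+1)T^{14}$, for an absolute constant $T_0$. A shorter run can be extended by repeating its last iterate, which only changes $c$ and $C$. We may also assume $k\le T$, since every $T$-step optimizer is $(T,0)$-limited.

### D.1 Parameters

Set

$$n=\Big\lceil\frac{\log_2(20T)}{10}\Big\rceil,\quad\gamma=T^{-4.2},\quad u=S+2\ln T+5,\quad p=\frac{2^{-10}}k,\quad R=20T,$$

$$\epsilon_0=\min\Big\{\frac{\sqrt{\Delta H}}{1500},\ \frac{\sigma}{15000\,n\sqrt k}\Big\},\qquad\ell=\frac{\Delta}{84\epsilon_0}\ge\sqrt{\Delta/H}.$$

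As $T\to\infty$, we have $J=O(\log\log T)$, $\Lambda=T^{o(1)}$, $W=T^{4.2+o(1)}$ and $1/\alpha=T^{0.1+o(1)}$. These quantities depend on $T$ only. So for $T\ge T_0$,

$$\frac{\Gamma}{\sqrt d}\le T^{-1.05+o(1)}+T^{5.8+o(1)}\sqrt{\frac{S+1}d}\le\frac1R.\tag{8}$$

Draw $h$ as in Section 3.4 and put $\bar\mu=\mu/d$. Call $h$ *regular* if

$$\tfrac12\le\|\bar\mu\|_1\le80\qquad\text{and}\qquad\frac1d\sum_i\mathrm{rms}(P_i)\le320n.$$

By Lemma 3.7(a), (b) and Markov's inequality, each of these three inequalities fails with probability at most $1/20$.

### D.2 The loss

Let $\psi(a)=6a^5-15a^4+10a^3$ on $[0,1]$, with $\psi=0$ to the left and $\psi=1$ to the right. Then $\psi$ is $C^2$, $0\le\psi'\le2$ and $|\psi''|\le6$. Draw $\omega$ uniformly from $[1,R+1]$, independently of everything else, and define the staircase

$$\mathrm{st}(a)=\sum_{j\ge0}\psi(a-\omega-jR).$$

It vanishes on $[0,1]$. For each fixed $a\ge0$,

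$$\mathrm{st}(a)\ge a/R-2,\qquad\Pr_\omega\big(\mathrm{st}'(a)\ne0\big)\le1/R.\tag{9}$$

Define $\varphi$ by $\varphi(0)=0$ and $\varphi'(a)=\psi(a+84)$. Then $\varphi\ge-84$, and $\varphi(a)=a$ for $a\ge-83$. With $\rho(x)=\|x\|_2/\sqrt d$, put

$$F(x)=\langle\bar\mu,x\rangle+\mathrm{st}(\rho(x)),\qquad\hat L=\varphi\circ F,\qquad L(x)=\frac\Delta{84}\hat L(x/\ell).$$

The loss $L$ is $C^2$, and $L(0)-\inf L\le\Delta$.

We next check smoothness. The eigenvalues of $\nabla^2F$ are $\mathrm{st}''(\rho)/d$ and $\mathrm{st}'(\rho)/(\rho d)$. Both vanish for $\rho<1$, so they have magnitude at most $6/d$. Also,

$$\nabla^2\hat L=\varphi''(F)\,\nabla F\nabla F^\top+\varphi'(F)\,\nabla^2F,\qquad\nabla F\nabla F^\top\preceq2\bar\mu\bar\mu^\top+\tfrac8dI.$$

In particular $\nabla^2\hat L\succeq-\frac6dI$. By Cauchy–Schwarz, $\bar\mu\bar\mu^\top\preceq\|\bar\mu\|_1\operatorname{diag}(|\bar\mu_i|)$. Hence

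$$|\nabla^2\hat L|\preceq\nabla^2\hat L+\tfrac{12}dI\preceq4\|\bar\mu\|_1\operatorname{diag}(|\bar\mu_i|)+\tfrac{34}dI.$$

For regular $h$, the right side has trace at most $25634$. Passing from $\hat L$ to $L$ multiplies Hessians by $84\epsilon_0^2/\Delta$, which makes the trace at most $H$.

### D.3 The noise

Given $h$, independently draw $\chi_t\sim\mathrm{Bernoulli}(p)$ and $\zeta_{t,i}\sim\frac12(\delta_0+P_i)$. Set

$$\tilde g_t=\frac{2\epsilon_0}{pd}\,\chi_t\zeta_t,\qquad L_t(x)=L(x)+\langle\tilde g_t-\epsilon_0\bar\mu,\,x\rangle.$$

For fixed $(h,\omega)$, these losses are i.i.d. with mean $L$. The noise in coordinate $i$ has standard deviation at most $\sigma_i=(\epsilon_0/d)\sqrt{2/p}\;\mathrm{rms}(P_i)$. For regular $h$,

$$\sum_i\sigma_i\le\epsilon_0\sqrt{2^{11}k}\cdot320n\le\sigma.$$

So the problem lies in $\mathcal F_d(\Delta,H,\sigma)$ whenever $h$ is regular.

For $T\ge T_0$, the entries of $\tilde g_t$ have magnitude at most $\epsilon_0T^{9.4+o(1)}/d\le\sigma$. Definition 2.2 therefore applies to this sequence.

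### D.4 The trajectory

Feed $\tilde g_1,\dots,\tilde g_T$ to the optimizer, and call the resulting iterates $\tilde x_t$. They are independent of $\omega$. We consider three events.

**The groups are small.** Call $t$ *active* if $\chi_t=1$. Put consecutive active times in the same group if they differ by at most $k$. The probability that some group has more than $n$ members is at most $T(kp)^n\le1/20$.

**The iterates are nearly orthogonal to $\mu$.** Condition on the seed and on a pattern $(\chi_t)$ whose groups have at most $n$ members. This does not change the law of $h$ or of the $\zeta_t$.

The first group is preceded only by zero gradients, and every later group is preceded by at least $k$ of them. So each $z_r$ is either constant or a function of the samples $\zeta_t$ in a single group. Add unused samples and groups until there are $T$ groups of size $n$. These are bursts, independent given $h$.

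For each fixed $t\le T$ and $s\in\{0,1\}^S$, the vector

$$X_{t,s}=\frac1\ell\sum_{r\le t}U_{t,r}(s,z_r)$$

now has the form required by Proposition 3.8, with constant terms absorbed into $V_1$. By (8) and a union bound,

$$|\langle\bar\mu,X_{t,s}\rangle|\le\rho(X_{t,s})/R\qquad\text{for all }t,s,\tag{10}$$

except with probability $7T^22^Se^{-u}\le1/20$. This covers the summaries that the optimizer actually selects.

**The staircase is flat at every iterate.** By (9) and independence from $\omega$, we have $\mathrm{st}'(\rho(\tilde x_t/\ell))=0$ for all $1\le t\le T$, except with probability $T/R=1/20$.

Suppose all three events hold. Fix $t\ge1$, and write $x=\tilde x_t/\ell$ and $X=X_{t,s_t}$. Since $\ell\ge\sqrt{\Delta/H}$, inequality (3) gives $\|x-X\|_\infty\le1$. For regular $h$, (9) and (10) yield

$$F(x)\ge-\frac{\rho(x)+1}R-80+\frac{\rho(x)}R-2\ge-83.$$

Therefore $\varphi'(F(x))=1$ and $\nabla L(\tilde x_t)=\epsilon_0\bar\mu$. The same identity holds at $\tilde x_0=0$.

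It follows that $\nabla L_{t+1}(\tilde x_t)=\tilde g_{t+1}$ for all $t<T$. By induction, the true run on the losses $L_t$ has $x_t=\tilde x_t$. So

$$\|\nabla L(x_t)\|_1=\epsilon_0\|\bar\mu\|_1\ge\epsilon_0/2\qquad\text{for all }0\le t\le T.$$

Regularity and the three events hold together with probability at least $1-6/20>2/3$. By averaging, there are a regular $h$ and an $\omega$ for which the conclusion holds with probability at least $2/3$ over the noise and the seed. Since $n=O(\ln T)$, this proves the theorem. ∎
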